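\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{How Much Does the Simplex Help? Minimax Estimation of Edge Probabilities in Mixed Membership Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the degree-corrected mixed membership model with $n$ nodes and $K$ communities, the matrix $\Omega$ of edge probabilities has rank at most $K$, and it also has a simplex structure. Jin, Ke and Luo found numerically that Mixed-SCORE estimates $\Omega$ better than PCA, and attributed the gain to the extra structure. We determine how large such a gain can be. Suppose the community matrix has bounded entries, the degree parameters are specified up to a constant factor, and no node carries more than a $1/(12K\log K)$ share of their specified total. For every such degree sequence, we find the minimax risk in a degree-weighted Frobenius loss, up to constants.

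When the degrees have a common order $d\geq 1$ and $K\le\sqrt n$, the results are as follows. The relative squared error follows the low-rank rate $K/d$ until $K\asymp d^{1/2}$, and then stays at $d^{-1/2}$ up to a logarithmic factor that we identify. For positive semi-definite community matrices, the break is at $K\asymp d^{1/3}$ and the plateau is at $d^{-2/3}$. For balanced communities with signal strength $\beta$, the simplex improves the rate exactly when $K\log K\ll\beta^2d\ll K^3$, and the largest gain is of order $\sqrt{K/\log K}$. Our general estimators use exhaustive search. For well-conditioned models with $\beta\le1$, $\beta^2d\ge CK^2\log n$ and at least $\max\{\sqrt K,40\log n\}$ pure nodes per community, we attain the minimax rate in polynomial time.
\end{abstract}

\tableofcontents

\section{Introduction}

Link prediction, network smoothing and several estimators of peer effects start by replacing the adjacency matrix $A$ of a network with an estimate of the matrix $\Omega$ of edge probabilities. When the network has $K$ communities, the usual estimate is the PCA estimate $\hat\Omega^{\rm PCA}$, which keeps the $K$ eigenvalues of $A$ that are largest in magnitude. It uses only the fact that $\Omega$ has low rank.

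Community models say more than this. In the stochastic block model (SBM), each node has one of $K$ labels. The minimax risk for $\Omega$ then charges $\log K$ per node, whereas PCA pays $K$ per node \cite{GLZ,KTV}. In mixed membership models \cite{ABFX,ZLZ,JKL}, the label is replaced by a point of a simplex. Each node now has $K-1$ continuous parameters, so a parameter count suggests that the advantage over PCA is lost.

Jin, Ke and Luo \cite{JKL} give evidence that some advantage remains. They propose the Mixed-SCORE algorithm for the degree-corrected mixed membership (DCMM) model. In their Remark 9 and the accompanying simulation, where $K=3$, the resulting estimate of $\Omega$ has an error about 40\% below that of PCA. They explain this by its use of the model structure beyond the rank. This raises a question that their theory does not cover: \emph{how much can any estimator of $\Omega$ gain from the DCMM structure, and when?}

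\subsection{A motivating example: Many communities}

Take $K$ communities of equal size, with connection rates $d/n$ within a community and $d/(2n)$ between communities. Let half of the nodes of each community be pure, and let the other memberships be arbitrary subject to balance. Suppose $d=K^{5/2}\le n/2$ and $K\gg\log^2n$.

The bound of \cite[Theorem 3.2]{JKL} on the membership error is of order $K^3\log(n)/d$, so it is uninformative here. PCA has squared Frobenius error of order $Kd$ (Proposition~\ref{prop:pca}). However, a membership vector has total mass one, so few of its coordinates can be above the noise level. The algorithm of Section~\ref{sec:alg} uses this fact and has squared Frobenius error $O(K^{3/4}d\sqrt{\log K})$. By Theorem~\ref{thm:main}, this is the minimax rate among balanced models with the same degrees and signal strength.

\subsection{Main results and contributions}

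Table~\ref{tab} shows the rates for degrees of a common order $d$. The classes and the loss are defined in Section~\ref{sec:model}. All minimax statements are made under Assumption 1 of Section~\ref{sec:theory}, which for such degrees reads $n\ge12K\log K$.

\begin{table}[ht]
\centering
\caption{\small Minimax order of $\E\|\hat\Omega-\Omega\|_F^2/d^2$ when edge probabilities are $O(d/n)$ and $1\le d\le n$. Every entry is to be capped at $1$. The first two rows are known.}\label{tab}
\smallskip
\begin{tabular}{ll}
\toprule
Model & Rate\\
\midrule
Rank $K$ & $K/d$\\[3pt]
SBM & $\frac{\log K}{d}+\frac{K^2}{nd}$\\[5pt]
DCMM & $\min\Bigl\{\frac Kd,\ \frac{\log^{1/2}(e+K^2/d)}{d^{1/2}}\Bigr\}+\frac{K^2}{nd}$\\[8pt]
DCMM, $P\succeq0$ & $\min\Bigl\{\frac Kd,\ \frac{\log^{1/3}(e+K^3/d)}{d^{2/3}},\ \frac1{d^{1/2}}\Bigr\}+\min\Bigl\{\frac{K^2}{nd},\sqrt{\frac K{nd}}\Bigr\}$\\
\bottomrule
\end{tabular}
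\end{table}

We make four contributions.
\begin{itemize}
\item We find the minimax risk for $\Omega$ under DCMM with no logarithmic gap (Theorem~\ref{thm:main}). The result allows sparse networks and severe degree heterogeneity, with the degree parameters specified up to a constant factor and the loss weighted by degree.
\item For comparable degrees, we find the different rate that holds when the community matrix $P$ is positive semi-definite (Theorem~\ref{thm:psd}).
\item For comparable degrees and balanced communities with signal strength $\beta$, we show that the DCMM structure lowers the minimax risk of the low-rank problem by a factor of at most order $\sqrt{K/\log K}$. For $K\le\sqrt n$, the factor diverges exactly when $K\log K\ll\beta^2d\ll K^3$ (Corollary~\ref{cor}).
\item We give a polynomial-time algorithm that is rate-optimal for well-conditioned models with comparable degrees and enough pure nodes, once $\beta\le1$ and $\beta^2d\ge CK^2\log n$ (Theorem~\ref{thm:alg}). It does not estimate the vertices of the simplex.
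\end{itemize}

The closest earlier work is that of Klopp, Lu, Tsybakov and Zhou \cite{KLTZ}. They study matrix products whose factors have at most $s$ nonzero entries per row, under sub-Gaussian noise, with mixed membership models as an example. Their rate corresponds to $\min\{nK,\,ns\log(eK/s)+K^2\}$, which is the low-rank rate $nK$ when no sparsity is assumed. We assume no sparsity, and we show that $nK$ is then not the right rate in general. For the rank-$K$ rate of spectral methods, see \cite{Chatterjee,Xu}. Nuclear-norm and max-norm arguments \cite{Chatterjee,CZ} give rates of the form $d^{-1/2}$ for bounded positive semi-definite matrices.

Existing lower bounds for mixed membership models mostly concern the memberships \cite{JK,KW,SLKG} or the community matrix and degree parameters \cite{NP,JF}. The membership rate of \cite{KW}, for example, is studied in the regime $\beta^2d\gg K^3$. This is the regime in which the simplex turns out to give no improvement in the rate for $\Omega$.

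Several ideas come from elsewhere. The cost per node in Theorem~\ref{thm:main} is the rate of estimation over an $\ell^1$-ball \cite{DJ} and of convex aggregation \cite{Tsybakov}. In those problems the vertices are known, while here the vertices and the design are both unknown. We use Maurey's sampling argument \cite{Pisier}, and its combination with a spectral decomposition is in the spirit of \cite{CP}. The upper bounds follow the local entropy method of Le Cam and Birg\'e \cite{Birge}. The lower bounds combine the methods of Assouad and Fano.

Section~\ref{sec:method} introduces the model and the algorithm. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendices.

\section{A spectral method for estimating edge probabilities}\label{sec:method}

\subsection{The DCMM model and the loss}\label{sec:model}

The matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent, with $A_{ij}\sim\mathrm{Bernoulli}(\Omega_{ij})$. Under DCMM,
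\[
\Omega_{ij}=\theta_i\theta_j\,\pi_i'P\pi_j,\qquad\text{that is,}\qquad\Omega=\Theta\Pi P\Pi'\Theta .
\]
Here $K\ge2$, each $\pi_i\in\R^K$ is a probability vector, $\theta_i>0$, and $P$ is symmetric and nonnegative with unit diagonal. Node $i$ is pure if $\pi_i$ is a standard basis vector $e_k$. We write $W=A-\E A$. Eigenvalues $\lambda_k(\cdot)$ are ordered by decreasing magnitude, and $\circ$ is the entrywise product.

Fix a constant $b\ge16$. The constants $c,C$, and those implicit in $\asymp$, depend only on $b$. A \emph{degree profile} is a vector $\vt\in(0,1]^n$. Given a profile, put
\[
d_i=\vt_i\|\vt\|_1,\qquad G=\frac K{\|\vt\|_1}\sum_{i=1}^n\vt_i\pi_i\pi_i' .
\]
We consider four classes of DCMM matrices $\Omega$ with entries in $[0,1]$.
\begin{itemize}
\item $\cD$: those with $\vt_i/b\le\theta_i\le\vt_i$ for all $i$ and $\|P\|_{\max}\le b$.
\item $\cD_+$: those in $\cD$ with $P\succeq0$.
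\item $\cD(\beta)$, for $0<\beta\le\sqrt K$: those in $\cD$ with $\|G\|\le b$ and $|\lambda_2(P)|\le b\beta$.
\item $\cD_\reg(\beta)$, for $0<\beta\le1$: those in $\cD(\beta)$ with $\|G^{-1}\|\le b$, $|\lambda_K(P)|\ge\beta/b$, and a pure node in each community.
\end{itemize}
The expected degree of node $i$ is $O(d_i)$, and in our least favorable models it has exactly this order. The bound on $\|G\|$ says that the communities are balanced, and $\beta$ measures the contrast between them.

The loss, and the minimax risk over a class $\mathcal C$, are
\[
L(\hat\Omega,\Omega)=\sum_{i,j=1}^n\frac{(\hat\Omega_{ij}-\Omega_{ij})^2}{\vt_i\vt_j},\qquad
\cR(\mathcal C)=\inf_{\hat\Omega}\sup_{\Omega\in\mathcal C}\E L(\hat\Omega,\Omega).
\]
The estimator may depend on the class, and hence on $\vt$. We call the profile \emph{flat} if $\vt_i=\sqrt{d/n}$ for all $i$, where $1\le d\le n$. Then $d_i=d$ and $L=(n/d)\|\hat\Omega-\Omega\|_F^2$. A flat profile allows unknown and unequal $\theta_i$ of the same order.

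\subsection{The simplex structure as approximate sparsity}

A probability vector need not be sparse, but it is the mean of a sparse random vector. Define $\kappa(0)=1$, $\kappa(s)=1/s$ for $1\le s<K$, and $\kappa(K)=0$. Let $u_i=(\theta_i/\vt_i)\pi_i$, so that $\Omega_{ij}=\vt_i\vt_j\,u_i'Pu_j$.

\begin{lemma}[Sparsification]\label{lem:sparse}
Let $\theta_i\le\vt_i$, $s_i\in\{0,\ldots,K\}$ and $\kappa_i=\kappa(s_i)$. There are independent random vectors $\tilde u_i$, each with at most $s_i$ nonzero entries, such that for every symmetric $B\in\R^{K\times K}$ and all $i\ne j$,
\[
\tfrac13\E(\tilde u_i'B\tilde u_j-u_i'Bu_j)^2\le
\kappa_i\sum_k\pi_i(k)(B\pi_j)_k^2+\kappa_j\sum_k\pi_j(k)(B\pi_i)_k^2+\kappa_i\kappa_j\,\pi_i'(B\circ B)\pi_j .
\]
\end{lemma}

Informally, a node whose community signal has energy $t$ pays $t/s$ in bias for keeping $s$ coordinates. It pays $s\log(eK/s)$ to select and fit them. The best trade-off is
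\begin{equation}\label{psi}
\psi(t)=\min\Bigl\{t,\ \sqrt{t\log(e+K^2/t)},\ K\Bigr\}.
\end{equation}
Each of the three terms is nondecreasing in $t$.

\subsection{The Hull-PCA algorithm}\label{sec:alg}

If the simplex were known, we would denoise each node by projecting its embedding onto the simplex. The algorithm below projects onto a multiple of the convex hull of the other embedded nodes and the origin. It is designed for flat profiles.

\medskip\noindent
\emph{Hull-PCA}. Input: $A,K,b,d$. Assign the nodes independently and uniformly to three groups. For each group $R$, with complement $S$, do the following.
\begin{itemize}
\item \emph{PCA step}. Let $\hat\Xi$ contain the $K$ leading eigenvectors of $A_{RR}$. Set to zero each row whose squared norm exceeds $96b^3K^2/n$, and call the result $\tilde\Xi$. (If $|R|<K$, let $\tilde\Xi=0$.) For $i\in S$, let $y_i=\sqrt{n/d}\;\tilde\Xi'A_{Ri}\in\R^K$.
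\item \emph{Hull step}. For $i\in S$, let $\hat z_i$ be the Euclidean projection of $y_i$ onto
\[
\Bigl\{\sum_{j\in S\setminus\{i\}}w_jy_j:\ w_j\ge0,\ \sum_jw_j\le b\Bigr\}.
\]
\item \emph{Refit step}. Let $\hat Z$ have rows $\hat z_i'$, and let $H$ be the orthogonal projector onto its column space. Compute $HA_{SS}H$ and truncate its entries to $[0,bd/n]$.
\end{itemize}
Every pair $(i,j)$ lies in $S\times S$ in at least one of the three rounds. Take $\hat\Omega_{ij}$ from the first such round.

\medskip
The algorithm consists of standard matrix decompositions and $2n$ convex quadratic programs, so it runs in polynomial time.

{\bf Remark 1}. Writing data points as convex combinations of other data points is familiar from archetypal analysis \cite{CB} and separable matrix factorization \cite{AGKM}. Averaging points near a vertex is the purpose of the denoise stage in \cite{JKL} and of subset smoothing in \cite{BK}. In the Hull step this averaging is implicit. The feasible set contains the average of the other pure nodes of each community, so we never need to find these nodes.

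\section{Theoretical properties}\label{sec:theory}

The minimax results need one condition, which is used only for the lower bounds.

\smallskip\noindent
{\bf Assumption 1}. $\|\vt\|_1\ge12\,\vt_{\max}K\log K$, where $\vt_{\max}=\max_i\vt_i$.
\smallskip

It says that a single node is small compared with an average community. It puts no lower bound on the degrees and no bound on the ratio of the largest degree to the smallest.

\subsection{Minimax rates}

For $0<\beta\le\sqrt K$, let $t_i=\beta^2d_i/K$ and
\begin{equation}\label{rate}
r(\beta)=\sum_{i=1}^n\min\{1,d_i\}+\sum_{i=1}^n\psi(t_i)+\min\Bigl\{K^2,\sum_{i=1}^nt_i\Bigr\}.
\end{equation}
The three terms are the costs of not knowing $\Theta$, $\Pi$ and $P$.

\begin{thm}[Minimax rate under DCMM]\label{thm:main}
Suppose Assumption 1 holds.
\begin{itemize}
\item[(a)] For $0<\beta\le\sqrt K$, $\cR(\cD(\beta))\asymp r(\beta)$.
\item[(b)] $\cR(\cD)\asymp r(\sqrt K)\asymp\sum_i\psi(d_i)+\min\{K^2,\sum_id_i\}$.
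\item[(c)] For $0<\beta\le1$, $\cR(\cD_\reg(\beta))\asymp r(\beta)$. This remains true if the pure nodes of each community are required to carry a share $1/(3K)$ or more of $\|\vt\|_1$.
\end{itemize}
\end{thm}

By (a) and (c), pure nodes and lower bounds on eigenvalues do not change the minimax rate for $\Omega$.

{\bf Remark 2} \emph{(Consistency)}. For a flat profile, (b) shows that $\cR(\cD)/(nd)\to0$ if and only if $d/\log K\to\infty$ and $nd/K^2\to\infty$. These are the conditions for consistency in the SBM \cite{KTV}. Allowing arbitrary mixed memberships changes the rate, but it does not change this threshold. The low-rank model requires $d/K\to\infty$.

{\bf Remark 3} \emph{(Connection to the conditions of \cite{JKL})}. When $\theta_{\max}\le C\theta_{\min}$ and $\theta_{\max}\le1$, Assumptions 2--3 of \cite{JKL} and the existence of pure nodes place $\Omega$ in $\cD_\reg(\beta_n)$, for equal $\vt_i$ and a suitable $b$. Conversely, the least favorable models for (c) have all entries of $P$ in $[1/4,1]$ and communities of comparable size. For a flat profile, the entries of $PG$ are then all of the same order. This gives the remaining eigen-gap and eigenvector conditions in their Assumptions 3--4, by Hopf's inequality and Perron's theorem.

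Next we drop the balance condition and assume instead that $P\succeq0$, a common way to model assortative networks. Define
\[
\phi(d)=\min\Bigl\{\sqrt d,\ \bigl[d\log(e+K^3/d)\bigr]^{1/3},\ K\Bigr\}.
\]

\begin{thm}[Positive semi-definite $P$]\label{thm:psd}
For a flat profile satisfying Assumption 1,
\[
\cR(\cD_+)\asymp n\,\phi(d)+\min\bigl\{K^2,\sqrt{Knd}\bigr\}.
\]
\end{thm}

The exponent $1/3$ comes from using two approximations together. We fit the $m$ leading directions freely, at a cost of $m$ per node. The other directions have energy at most $d/m$ per node, and sparsifying them costs $\psi(d/m)$.

\subsection{Comparison with low-rank methods}

In the rest of this section the profile is flat, and $t=\beta^2d/K$. To isolate the value of the simplex, we discard it but keep the spectral information. Let $\cQ(\beta)$ be the class of symmetric matrices $\Omega$ with
\[
\mathrm{rank}(\Omega)\le K,\qquad0\le\Omega_{ij}\le\min\{1,bd/n\},\qquad|\lambda_2(\Omega)|\le b^2\beta d/K .
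\]

\begin{thm}[The low-rank benchmark]\label{thm:lowrank}
For a flat profile satisfying Assumption 1 and $0<\beta\le\sqrt K$, we have $\cD(\beta)\subset\cQ(\beta)$ and $\cR(\cQ(\beta))\asymp n(1+\min\{t,K\})$.
\end{thm}

\begin{cor}[The value of the simplex]\label{cor}
Under the conditions of Theorem~\ref{thm:lowrank},
\[
1\le\frac{\cR(\cQ(\beta))}{\cR(\cD(\beta))}\le C\sqrt{\frac K{\log K}} .
\]
Suppose in addition that $K\le\sqrt n$. Then the ratio has order $\sqrt{K/\log K}$ when $\beta^2d\asymp K^2$. It tends to infinity if and only if $\beta^2d/(K\log K)\to\infty$ and $\beta^2d/K^3\to0$.
\end{cor}

The corollary compares worst cases. For PCA itself, there is a bound at each individual parameter.

\begin{prop}[Error of PCA]\label{prop:pca}
Consider a flat profile with $d\ge\log n$. If $\Omega$ has rank at most $K$ and entries at most $bd/n$, then $\E L(\hat\Omega^{\rm PCA},\Omega)\le CnK$. If also $K\le n$ and $\sum_{j\ne i}\Omega_{ij}(1-\Omega_{ij})\ge c_0d$ for all $i$, then $\E L(\hat\Omega^{\rm PCA},\Omega)\ge c\,c_0^2\,nK$.
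\end{prop}

{\bf Remark 4} \emph{(Limits of the gain observed in \cite{JKL})}. For comparable degrees, the error bound for Mixed-SCORE in \cite[Theorem 3.2]{JKL} tends to zero only if $\beta^2d\gg K^3\log n$. In that range $\psi(t)=K$, so PCA is rate-optimal over $\cD_\reg(\beta)$. No estimator, including Mixed-SCORE, can improve its worst-case risk there by more than a constant factor. This is consistent with the constant-factor gain in their simulation.

\subsection{The rate of Hull-PCA}

\begin{thm}[Error of Hull-PCA]\label{thm:alg}
There is a constant $C_1$, depending only on $b$, with the following property. Consider a flat profile with $0<\beta\le1$ and $\beta^2d\ge C_1K^2\log n$. Let $\Omega\in\cD_\reg(\beta)$ have at least $\max\{\sqrt K,40\log n\}$ pure nodes in each community. Then Hull-PCA satisfies
\[
\E L(\hat\Omega,\Omega)\le Cn\,\psi(\beta^2d/K),
\]
and $n\,\psi(\beta^2d/K)$ is the order of the minimax risk over all such $\Omega$.
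\end{thm}

No separation between pure and mixed nodes is required. When $C_1K^2\log n\le\beta^2d\ll K^3$, Hull-PCA beats PCA by a diverging factor at every such $\Omega$ that meets the variance condition of Proposition~\ref{prop:pca} with a fixed $c_0$.

\section{Discussion}\label{sec:disc}

The simplex structure of DCMM does improve the estimation of edge probabilities. For comparable degrees, it improves the rate only when $K$ grows, and for $\beta\le1$ only below the signal level that the theory of Mixed-SCORE requires. When the number of communities is large relative to the degrees, the minimax error is far smaller than a parameter count predicts.

Several questions remain. First, our estimators use exhaustive search outside the conditions of Theorem~\ref{thm:alg}. The low-degree lower bounds of Luo and Gao \cite{LG} for block models suggest that an efficient method needs $\beta^2d\gtrsim K^2$, up to logarithms, to improve on the low-rank rate. We do not prove this, and we do not know whether efficient methods need pure nodes. Second, Theorems~\ref{thm:psd} and~\ref{thm:alg} cover flat profiles only, and we do not study adaptation to an unknown profile. Third, we have not analyzed the Mixed-SCORE estimate of $\Omega$ itself. For fixed $K$, that comparison calls for sharp constants.

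\appendix

\section{Upper Bounds}

In Appendices A and B we work with $M_{ij}=\Omega_{ij}/(\vt_i\vt_j)\in[0,b]$ and the Euclidean seminorm
\[
|D|^2=\sum_{i<j}\vt_i\vt_jD_{ij}^2 .
\]
If $\hat M$ is symmetric with entries in $[0,b]$, its loss is at most $2|\hat M-M|^2+b^2\sum_i\min\{1,d_i\}$, because $\vt_i^2\le\min\{1,d_i\}$. The loss of any estimator is at least $|\hat M-M|^2$.

\subsection{Proof of Lemma~\ref{lem:sparse}}

Let $\tilde u_i=0$ if $s_i=0$, and $\tilde u_i=u_i$ if $s_i=K$. Otherwise, let $\tilde u_i$ be $\theta_i/\vt_i$ times the empirical distribution of $s_i$ independent draws from $\pi_i$. Put $\eta_i=\tilde u_i-u_i$. Since $0\preceq\pi_i\pi_i'\preceq\diag(\pi_i)$, we have $\E\eta_i\eta_i'\preceq\kappa_i\diag(\pi_i)$ in all three cases. The difference in the lemma is $\eta_i'Bu_j+u_i'B\eta_j+\eta_i'B\eta_j$. The first two terms have second moments bounded by the first two terms of the claim. By independence,
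\[
\E(\eta_i'B\eta_j)^2=\tr\bigl(B\,\E[\eta_i\eta_i']\,B\,\E[\eta_j\eta_j']\bigr)\le\kappa_i\kappa_j\,\pi_i'(B\circ B)\pi_j .
\]
The lemma follows from $(x+y+z)^2\le3(x^2+y^2+z^2)$. \qed

\subsection{Three useful lemmas}

Let $h(s)=s\log(eK/s)$ and $h(0)=0$. This function increases on $[0,K]$. For integers $0\le s\le K$, we have $s\le h(s)$ and $\binom Ks\le e^{h(s)}$.

\begin{lemma}\label{lem:psi}
Let $t>0$ and $d\ge1$.
\begin{itemize}
\item[(a)] Some $s\in\{0,\ldots,K\}$ satisfies $t\kappa(s)+h(s)\le C\psi(t)$.
\item[(b)] For each integer $K_1$ with $\max\{2,K/4\}\le K_1\le K$, there are integers $s\ge1$ and $q\ge2$ with $K/8\le sq\le K_1$ and $\min\{t/s,\,s\log q\}\ge c\psi(t)$.
\item[(c)] The equation $m=\psi(d/m)$ has a unique solution $m_*$. It satisfies $1\le m_*\le K$ and $m_*\asymp\phi(d)$.
\end{itemize}
\end{lemma}

\begin{proof}
We first find a real $s_*\in[1,K]$ with $\psi(t)\asymp\min\{t/s_*,h(s_*)\}$.

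If $t\le\log(eK)$, then $t\le K$ and $\log(e+K^2/t)\ge\log(e+K)\ge t/2$. Hence $\psi(t)\asymp t$, and we take $s_*=1$. If $t\ge K^2$, then $\psi(t)=K$, and we take $s_*=K$. Otherwise, let $s_*$ solve $s_*h(s_*)=t$, and put $x=K/s_*$. Then $K^2/t=x^2/\log(ex)\in[x,x^2]$, so
\[
\sqrt{t\log(e+K^2/t)}\asymp\sqrt{t\log(ex)}=h(s_*)=t/s_*\le\min\{t,K\}.
\]
Thus $\psi(t)\asymp h(s_*)$. For (a), take $s=0$, $s=K$ and $s=\lceil s_*\rceil$ in the three cases.

For (b), take $s=\min\{\lfloor s_*\rfloor,\lfloor K_1/2\rfloor\}$ and $q=\lfloor K_1/s\rfloor$. Then $s_*/12\le s\le s_*$, $q\ge2$, and $sq\ge K_1/2\ge K/8$. Also $eK/s\le8eq\le q^6$, so $s\log q\ge h(s)/6\ge h(s_*)/72$.

For (c), each term of $\psi(d/m)$ is continuous and nonincreasing in $m$. Therefore $m_*=\min\{\sqrt d,m_1,K\}$, where $m_1^3=d\log(e+K^2m_1/d)$. Write $m_1=d^{1/3}y$ and $x=(K^3/d)^{2/3}$. Then $y^3=\log(e+xy)$, so $y\ge1$ and
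\[
\log(e+x)\le y^3\le\log(e+x)+\log y\le\log(e+x)+y^3/3 .
\]
Hence $y^3\asymp\log(e+K^3/d)$.
\end{proof}

The next lemma lets us count parameters without losing a logarithm. Its proof is Dudley's packing argument \cite{Dudley}, applied to random hyperplanes. We use Warren's theorem \cite{Warren}: if $m\ge p$, then $m$ real polynomials of degree at most $k$ in $p$ variables take at most $(4ekm/p)^p$ sign patterns in $\{\pm1\}^m$.

\begin{lemma}\label{lem:pack}
Let $F$ be a polynomial map of degree at most $4$ from $\R^p$ to a Euclidean space, where $p\ge1$. For $x\ge1$, a $\delta$-separated subset of $F(\R^p)$ that lies in a ball of radius $x\delta$ has at most $(Cx)^{2p}$ points.
\end{lemma}

\begin{proof}
After translating and rescaling, the points $v_1,\ldots,v_J$ lie in the unit ball and are $1/x$-separated. By Lagrange's identity, the sine of the angle between $(v_i,1)$ and $(v_j,1)$ is at least $\|v_i-v_j\|/2$. A standard Gaussian linear form therefore gives these two vectors opposite signs with probability at least $1/(2\pi x)$.

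Take $m=p+\lceil4\pi x\log J\rceil$ independent forms. By a union bound, with positive probability the $J$ points receive distinct sign patterns with no zeros. Warren's theorem gives $J\le(16em/p)^p$. With $y=p^{-1}\log J$, this implies $e^y\le16e(2+4\pi xy)\le Cxe^{y/2}$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:est}
Let $T\ge1$, and let $\mathcal C$ be a class whose matrices $M$ have entries in $[0,b]$. Suppose there are at most $e^T$ polynomial maps, each of degree at most $4$ in at most $T$ variables, such that every $M$ in the class is within $|\cdot|$-distance $\sqrt T$ of a point in the image of one of them. Then $\cR(\mathcal C)\le CT+C\sum_i\min\{1,d_i\}$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be a maximal $3\sqrt T$-separated subset of the class. It is finite, since the class is bounded. The approximants of its points are $\sqrt T$-separated. By Lemma~\ref{lem:pack}, for $x\ge1$, at most $(Cx)^{2T}$ points of $\mathcal N$ lie within $x\sqrt T$ of the true $M$.

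Let $\hat M$ minimize $\sum_{i<j}(\vt_i\vt_jN_{ij}^2-2A_{ij}N_{ij})$ over $N\in\mathcal N$. Up to a term free of $N$, this criterion equals
\[
|N-M|^2-2w(N),\qquad w(N)=\sum_{i<j}W_{ij}(N_{ij}-M_{ij}).
\]
The summands of $w(N)$ are bounded by $b$, and its variance is at most $b|N-M|^2$. If $|N-M|\le x\sqrt T$, Bernstein's inequality gives $\PP(|w(N)|\ge x^2T/32)\le2e^{-cx^2T}$.

Choose $N_0\in\mathcal N$ within $3\sqrt T$ of $M$. Suppose $x\ge9$ and $x\sqrt T/2<|\hat M-M|\le x\sqrt T$. Comparing the criterion at $\hat M$ and $N_0$ gives $2|w(\hat M)|+2|w(N_0)|\ge x^2T/4-9T\ge x^2T/8$. This event thus has probability at most $2(Cx)^{2T}e^{-cx^2T}$, which is at most $e^{-cx^2/2}$ once $x$ exceeds a constant. Summing over dyadic $x$ gives $\E|\hat M-M|^2\le CT$.
\end{proof}

\subsection{The upper bounds in Theorem~\ref{thm:main}}

If $\|\vt\|_1<1$, then all $d_i<1$, and the estimator $0$ has loss at most $b^2\sum_id_i\le b^2r(\beta)$. So assume $\|\vt\|_1\ge1$. Then $r(\beta)\ge\sum_i\vt_i\ge1$.

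Consider $\cD(\beta)$. The spectral radius of the nonnegative matrix $P$ is an eigenvalue, so
\begin{equation}\label{decomp}
P=aa'+B,\qquad\|B\|\le b\beta,
\end{equation}
for some $a\in\R^K$. Apply Lemma~\ref{lem:sparse} to $B$. For each $k$,
\[
\sum_j\vt_j(B\pi_j)_k^2=\frac{\|\vt\|_1}K(BGB)_{kk}\le\frac{b^3\beta^2\|\vt\|_1}K .
\]
Let $\mu=\sum_i\vt_i\kappa_i\pi_i$. By Cauchy--Schwarz, $\|\mu\|^2\le(b\|\vt\|_1/K)\sum_i\vt_i\kappa_i^2$. The row sums of $B\circ B$ are at most $b^2\beta^2$, so $\mu'(B\circ B)\mu\le b^3\sum_it_i\kappa_i$. Summing the bound of Lemma~\ref{lem:sparse}, we see that some realization satisfies
\begin{equation}\label{approx}
\sum_{i<j}\vt_i\vt_j(\tilde u_i'B\tilde u_j-u_i'Bu_j)^2\le C\sum_it_i\kappa(s_i).
\end{equation}

Put $v_i=a'u_i$. Approximate $M_{ij}$ by $v_iv_j+\tilde u_i'B\tilde u_j$ if $d_i,d_j\ge1$, and by $0$ otherwise. The squared error is at most $C\sum_it_i\kappa(s_i)+b^2\sum_{i:d_i<1}d_i$. Once a support of size $s_i$ is fixed for each $\tilde u_i$, the approximant is a cubic polynomial in at most $\#\{i:d_i\ge1\}+\sum_is_i+K^2$ variables. There are at most $\exp(\sum_ih(s_i))$ choices of supports. With $s_i$ from Lemma~\ref{lem:psi}(a), Lemma~\ref{lem:est} applies with
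\[
T=C\Bigl(\sum_i\min\{1,d_i\}+\sum_i\psi(t_i)+K^2\Bigr).
\]
Alternatively, take all $s_i=0$. Then $B$ is not needed, and $T=C(\sum_i\min\{1,d_i\}+\sum_it_i)$ works. The smaller of the two values is at most $Cr(\beta)$. This proves the upper bounds in (a) and (c).

For $\cD$, take $a=0$ and $B=P$. The right side of Lemma~\ref{lem:sparse} is at most $2b^2(\kappa_i+\kappa_j)$, so \eqref{approx} holds with $t_i=d_i$. The rest of the argument is unchanged. The second form of the rate in (b) follows from $\psi(d_i)\ge\min\{1,d_i\}$. \qed

\subsection{The upper bound in Theorem~\ref{thm:psd}}

Write $P=V'V$, where $V\in\R^{K\times K}$ has unit columns $v_1,\ldots,v_K$. The matrix $\Sigma=n^{-1}\sum_{i,k}\pi_i(k)v_kv_k'$ has trace one. After rotating $V$, we may assume that $\Sigma$ is diagonal with entries $\sigma_1\ge\cdots\ge\sigma_K$. Then $\sigma_l\le1/l$.

Fix integers $1\le m\le r\le K$. Split the rows of $V$ into blocks $V_1,V_2,V_3$, indexed by $I_1=[1,m]$, $I_2=(m,r]$ and $I_3=(r,K]$. With $P_a=V_a'V_a$, we have $P=P_1+P_2+P_3$ and
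\[
\frac1{n^2}\sum_{i,j}\pi_i'(P_a\circ P_a)\pi_j=\sum_{l\in I_a}\sigma_l^2 .
\]
The right side is at most $1/m$ for $a=2$, and at most $1\{r<K\}/r$ for $a=3$.

Take all $s_i=s$, and approximate $M_{ij}$ by $x_i'x_j+\tilde u_i'V_2'V_2\tilde u_j$, where $x_i=V_1u_i\in\R^m$. By Jensen's inequality, $(u_i'P_3u_j)^2\le\pi_i'(P_3\circ P_3)\pi_j$. For the same reason, the right side of Lemma~\ref{lem:sparse} with $B=P_2$ is at most $3\kappa(s)\,\pi_i'(P_2\circ P_2)\pi_j$. So some realization has squared error at most
\[
Cnd\bigl(\kappa(s)/m+1\{r<K\}/r\bigr).
\]
Given the supports, the approximant is a polynomial of degree at most $4$ in at most $nm+ns+Kr$ variables. There are at most $e^{nh(s)}$ choices of supports. With $s$ from Lemma~\ref{lem:psi}(a) for $t=d/m$, Lemma~\ref{lem:est} gives
\[
\cR(\cD_+)\le C\bigl[nm+n\psi(d/m)+Kr+nd\,1\{r<K\}/r\bigr].
\]
Take $m=\lceil m_*\rceil$ and $r=\min\{K,\max\{m,\lceil\sqrt{nd/K}\rceil\}\}$. The claim follows from Lemma~\ref{lem:psi}(c) and $K\le n$. \qed

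\subsection{The upper bound in Theorem~\ref{thm:lowrank}}

For $\Omega\in\cD(\beta)$, we have $\Pi'\Theta^2\Pi\preceq(d/K)G$. So \eqref{decomp} gives $|\lambda_2(\Omega)|\le\|\Theta\Pi B\Pi'\Theta\|\le b^2\beta d/K$, which proves the inclusion.

A matrix in $\cQ(\beta)$ is a quadratic polynomial in $2nK$ variables. It is also within loss $(n/d)K(b^2\beta d/K)^2=b^4nt$ of a matrix of rank at most one. Lemma~\ref{lem:est} therefore applies with $T=2nK$, and with $T=Cn(1+t)$. \qed

\section{Lower Bounds}

\subsection{A useful lemma}

Let $\omega=(\omega_1,\ldots,\omega_J)$ have independent coordinates, which we call \emph{digits}, where $\omega_a$ is uniform on a set of size $q_a\ge2$. Let $\omega^{(a)}$ be $\omega$ with digit $a$ resampled.

\begin{lemma}\label{lem:fano}
Let $M^\omega$ be symmetric matrices with entries in $[1/64,1/4]$, and let $\alpha_a\ge0$. Suppose that
\begin{itemize}
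\item[(i)] $\E|M^\omega-M^{\omega^{(a)}}|^2\le10^{-4}\log q_a$ for each $a$;
\item[(ii)] $|M^\omega-M^{\tilde\omega}|^2\ge\sum_a\alpha_a1\{\omega_a\ne\tilde\omega_a\}$ for all $\omega,\tilde\omega$;
\item[(iii)] the matrix $(\vt_i\vt_jM^\omega_{ij})$ belongs to $\mathcal C$ with probability at least $0.9$.
\end{itemize}
Then $\cR(\mathcal C)\ge\frac1{20}\sum_a\alpha_a$.
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence between Bernoulli laws is at most $(p-\tilde p)^2/[\tilde p(1-\tilde p)]$. The divergence between two network laws in the family is therefore at most $86|M^\omega-M^{\tilde\omega}|^2$. By convexity and (i), the mutual information of $\omega_a$ and $A$, given the other digits, is at most $0.01\log q_a$.

By Fano's inequality, the error probability $p$ of any estimator of $\omega_a$ satisfies $H_2(p)+p\log(q_a-1)\ge0.99\log q_a$, where $H_2$ is the binary entropy. Now $H_2(0.3)<0.62$, and $0.62+0.3\log(q-1)<0.99\log q$ for all integers $q\ge2$. Hence $p\ge0.3$.

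Given $\hat M$, let $\hat\omega$ minimize $|\hat M-M^{\hat\omega}|$. Then $|\hat M-M^\omega|^2\ge\frac14\sum_a\alpha_a1\{\hat\omega_a\ne\omega_a\}$. For each $a$, the probability that $\hat\omega_a\ne\omega_a$ and the event in (iii) both occur is at least $0.2$. Taking expectations on that event proves the claim.
\end{proof}

Below, $c_*>0$ denotes a sufficiently small constant.

Sort the nodes by decreasing $\vt_i$. Let $S$ be the nodes in odd positions and $R$ those in even positions. For any nonnegative nondecreasing $f$,
\begin{equation}\label{half}
\sum_{i\in S}f(d_i)\ge\frac12\sum_{i=1}^nf(d_i).
\end{equation}
Call $\sum_{i\in I}\vt_i$ the weight of a set $I$. Assumption 1 gives $\vt_{\max}\le\|\vt\|_1/(8K)$, so the weight of $R$ lies between $\frac{15}{32}\|\vt\|_1$ and $\frac12\|\vt\|_1$. For any $m\le K$, greedy assignment splits $R$ into $m$ groups whose weights differ by at most $\vt_{\max}$. These weights lie in $[\|\vt\|_1/(3m),\|\vt\|_1/m]$. We call them the $m$ \emph{reference groups}.

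\subsection{The lower bounds in Theorem~\ref{thm:main}}\label{sec:lbmain}

\emph{The base model}. Let $\theta=\vt/2$. Take $K$ reference groups, and make group $k$ pure in community $k$. Give each node of $S$ the membership $\one/K$. Let $K_1$ be the power of two in $(K/4,K/2]$. Let $\Gamma$ be the symmetric $K\times K$ matrix that has a Hadamard matrix in rows $1,\ldots,K_1$ and columns $K_1+1,\ldots,2K_1$, its transpose in the opposite block, and zeros elsewhere. Define
\[
P_0=(1-\tau)\one\one'+\tau I+\gamma_0\Gamma,\qquad\tau=\frac{\min\{\beta,1\}}2,\qquad\gamma_0=\frac\beta{8\sqrt K}.
\]
Note that $\gamma_0\le\tau/4$ and $\|\gamma_0\Gamma\|\le\beta/8$.

We will use matrices $P=P_0+E$, where $E$ is symmetric with zero diagonal and $\|E\|_{\max}\le\gamma_0$. Such a $P$ has unit diagonal and entries in $[1/4,1]$. If $\|E\|\le\beta/8$, then $|\lambda_2(P)|\le\beta$, and if also $\beta\le1$, then $P\succeq(\beta/4)I$. The reference groups ensure $G\succeq I/3$. Moreover,
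\begin{equation}\label{Gbound}
\|G\|\le\frac K{\|\vt\|_1}\max_k\sum_i\vt_i\pi_i(k),
\end{equation}
which is at most $2$ in the base model. To verify (iii) for all the classes in (a) and (c), it is thus enough to check that $\|E\|\le\beta/8$ and that the right side of \eqref{Gbound} is at most $b$. We perturb $\Theta$, $\Pi$ and $P$ in three separate families.

\smallskip
\emph{The cost of $\Theta$}. For $i\in S$, let $\theta_i=(1-\eps_i\omega_i)\vt_i/2$, where $\omega_i\in\{0,1\}$ and $\eps_i^2=c_*\min\{1,1/d_i\}$. Changing $\omega_i$ moves $M$ by a squared distance of at most $\eps_i^2d_i$, which gives (i). It changes each $M_{ij}$ with $j\in R$ by at least $\eps_i/16$, and no other digit affects these entries. So (ii) holds with $\alpha_i=c\,\eps_i^2d_i$. By \eqref{half}, the risk is at least $c\sum_i\min\{1,d_i\}$.

\smallskip
\emph{The cost of $\Pi$}. If $K\le3$, then $\psi(t_i)\le3\min\{1,d_i\}$ and there is nothing more to prove. Let $K\ge4$. For $i\in S$, take $(s_i,q_i)$ from Lemma~\ref{lem:psi}(b) with $t=t_i$. Choose $s_i$ disjoint subsets of $\{1,\ldots,K_1\}$ of size $q_i$, and let the digit $\omega_{ia}$ be uniform on the $a$th subset. Put
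\[
\pi_i=(1-\eps_i)\frac{\one}K+\frac{\eps_i}{s_i}\sum_{a=1}^{s_i}e_{\omega_{ia}},\qquad
\eps_i^2=c_*\min\Bigl\{1,\frac{s_i^2\log q_i}{t_i}\Bigr\}.
\]
Since $s_iq_i\ge K/8$ and $\eps_i\le1/8$, we have $\E\pi_i(k)\le2/K$. By Chernoff's bound and Assumption 1,
\[
\PP\Bigl(\max_k\sum_{i\in S}\vt_i\pi_i(k)\ge\frac{12\|\vt\|_1}K\Bigr)\le K(e/6)^{144\log K}\le0.1 .
\]
Outside this event, the right side of \eqref{Gbound} is at most $13$. This gives (iii).

Let $\Delta$ be the difference of two values of $\pi_i$ that disagree in $\ell$ digits. Then $\|\Delta\|^2=2\ell\eps_i^2/s_i^2$. The vector $\Delta$ sums to zero and is supported on the first $K_1$ coordinates, so
\[
\|P_0\Delta\|^2=(\tau^2+\gamma_0^2K_1)\|\Delta\|^2\asymp\beta^2\|\Delta\|^2 .
\]
The entries $(i,j)$ with $j\in R$ contribute at least $c(d_i/K)\|P_0\Delta\|^2$ to the squared distance. This gives (ii) with $\alpha_{ia}=c\,t_i\eps_i^2/s_i^2$.

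Resampling $\omega_{ia}$ changes only row and column $i$. The other memberships are independent of this change and satisfy $\sum_{j\ne i}\vt_j\E\pi_j\pi_j'\preceq(3\|\vt\|_1/K)I$. The expectation in (i) is therefore at most $Ct_i\eps_i^2/s_i^2\le Cc_*\log q_i$. Finally, $\sum_a\alpha_{ia}\ge c\min\{t_i/s_i,\,s_i\log q_i\}\ge c\psi(t_i)$. By \eqref{half}, the risk is at least $c\sum_i\psi(t_i)$.

\smallskip
\emph{The cost of $P$}. Let $E=\gamma Z$, where $Z$ is symmetric with zero diagonal and independent signs above the diagonal, and
\[
\gamma^2=c_*\min\{\beta^2/K,\ K^2/\|\vt\|_1^2\}.
\]
We have $\E\|Z\|\le C\sqrt K$, so (iii) holds by Markov's inequality. Flipping $Z_{k\ell}$ changes $M_{ij}$ by $\frac\gamma2[\pi_i(k)\pi_j(\ell)+\pi_i(\ell)\pi_j(k)]$ in absolute value. The squared distance is at most $C\gamma^2\|\vt\|_1^2/K^2$, which gives (i). The pairs between reference groups $k$ and $\ell$ give (ii) with $\alpha_{k\ell}=c\gamma^2\|\vt\|_1^2/K^2$. The risk is thus at least $c\gamma^2\|\vt\|_1^2\asymp\min\{\sum_it_i,K^2\}$.

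\smallskip
The three bounds prove (a) and (c). Part (b) follows from $\cD\supset\cD(\sqrt K)$. \qed

\subsection{The lower bound in Theorem~\ref{thm:psd}}

We take $\theta=\vt/2$ and $P_{k\ell}=\frac34+\frac14v_k'v_\ell$ for unit vectors $v_k$. Communities that we do not use have no members. Every such model is in $\cD_+$, and
\[
M_{ij}=\tfrac3{16}+\tfrac1{16}x_i'x_j,\qquad x_i=\sum_k\pi_i(k)v_k .
\]

\emph{The term $n\phi(d)$}. The first family of Section~\ref{sec:lbmain}, with $\beta=1$, lies in $\cD_+$ and gives the bound $cn$. We may therefore assume that $m_*$ exceeds a large constant. Let $m=\lfloor m_*/2\rfloor\le K/2$.

Take $(s,q)$ from Lemma~\ref{lem:psi}(b) with $t=d/m_*$ and $K_1=\lfloor K/2\rfloor$. While $s\log q>m/100$, decrease $s$ by one if $s>1$, and otherwise decrease $q$ by one. Each step divides $s\log q$ by at most $2$, and the process stops with $q\ge2$. Since $\psi(d/m_*)=m_*$, the final pair satisfies
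\begin{equation}\label{sq}
sq\le K/2,\qquad cm\le s\log q\le m/100,\qquad d/(ms)\ge cm .
\end{equation}

Take $m$ reference groups, pure in communities with vectors $e_1,\ldots,e_m\in\R^m$. Arrange $sq$ further communities in $s$ blocks of size $q$, and let $\bar\pi$ be uniform on these $sq$ communities. For $i\in S$, let $\omega_{ia}$ be uniform on block $a$, and put
\[
\pi_i=(1-\eps)\bar\pi+\frac\eps s\sum_{a=1}^se_{\omega_{ia}},\qquad\eps^2=c_*\min\Bigl\{1,\frac{ms^2\log q}d\Bigr\}.
\]

The vectors of the $sq$ communities are the columns of a matrix $V\in\{\pm m^{-1/2}\}^{m\times sq}$. For independent signs and a fixed $\Delta$, $\PP(\|V\Delta\|^2<\|\Delta\|^2/2)\le e^{-m/24}$; see \cite{Ach}. There are at most $q^{2s}\le e^{m/50}$ differences $\Delta$ of two values of $\pi_i$. Also $\E\|V\|\le C(1+\sqrt{sq/m})$, and $sq\ge cm$ by \eqref{sq}. So we can fix $V$ such that $\|V\Delta\|^2\ge\|\Delta\|^2/2$ for all these differences, and $\|V\|^2\le Csq/m$.

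The entries between node $i$ and $R$ contribute at least $c(d/m)\|V\Delta\|^2$ to the squared distance. This gives (ii) with $\alpha_{ia}=c\,d\eps^2/(ms^2)$. For $j\in S$, $\E x_jx_j'\preceq VV'/(sq)\preceq(C/m)I$. Hence $n^{-1}\sum_{j}\E x_jx_j'\preceq(C/m)I$, where the sum is over all nodes. Resampling one digit moves $x_i$ by at most $2\eps/s$, independently of the other nodes. The expectation in (i) is thus at most $Cd\eps^2/(ms^2)\le Cc_*\log q$. By Lemma~\ref{lem:fano} and \eqref{sq},
\[
\cR(\cD_+)\ge cn\min\{d/(ms),\,s\log q\}\ge cnm\ge cn\phi(d).
\]

\emph{The term $\min\{K^2,\sqrt{Knd}\}$}. Let $K_2=\lfloor K/2\rfloor$ and $r=\min\{K_2,\lfloor\sqrt{nd/K}\rfloor\}\ge1$. Take $r$ reference groups, pure in communities with vectors $e_1,\ldots,e_r\in\R^{r+1}$. Split $S$ into $K_2$ groups of nearly equal size. Group $k$ is pure in a community with vector
\[
v_k=\bigl(\gamma Z_{k1},\ldots,\gamma Z_{kr},\sqrt{1-r\gamma^2}\bigr)',\qquad\gamma^2=\frac{c_*Kr}{nd}\le\frac{c_*}r ,
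\]
where the digits $Z_{k\ell}$ are independent signs.

Flipping $Z_{k\ell}$ changes $v_k'e_\ell$ by $2\gamma$. The pairs of nodes concerned have $\sum\vt_i\vt_j\asymp nd/(Kr)$, and no other digit affects them. So (ii) holds with $\alpha_{k\ell}=cc_*$. The flip also changes each $v_k'v_{\tilde k}$ with $\tilde k\ne k$ by $2\gamma^2$. This adds at most $C\gamma^4nd/K\le Cc_*$ to the squared distance, so (i) holds. The risk is at least $cKr\asymp\min\{K^2,\sqrt{Knd}\}$. \qed

\subsection{The lower bound in Theorem~\ref{thm:lowrank}}

The bound $cn$ follows from Theorem~\ref{thm:main}, and it settles the case $K=2$. For $K\ge3$, take $r=\lfloor(K-1)/2\rfloor$ reference groups, with indicator matrix $Y\in\{0,1\}^{n\times r}$. Let $Z\in\R^{n\times r}$ have independent signs in the rows of $S$ and zeros elsewhere. Put
\[
M=\tfrac18\one\one'+\gamma(ZY'+YZ'),\qquad\gamma^2=c_*\min\{\beta^2/K,\ K/d\}.
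\]
This matrix has rank at most $K$. With probability at least $0.9$, $\|Z\|\le C\sqrt n$. In that case $|\lambda_2(\Omega)|\le2\gamma(d/n)\|Z\|\|Y\|\le C\gamma d/\sqrt K\le\beta d/K$, which gives (iii). Different digits act on disjoint sets of entries, and each flip has squared distance of order $\gamma^2d/K\le c_*$. Lemma~\ref{lem:fano} gives the bound $cn\gamma^2d\asymp n\min\{t,K\}$. \qed

\subsection{Proof of Corollary~\ref{cor}}

By Theorems~\ref{thm:main} and~\ref{thm:lowrank}, the ratio has order
\[
\frac{1+\min\{t,K\}}{1+\psi(t)+\min\{K^2/n,t\}} .
\]
The last term of the denominator is at most $1$ if $K\le\sqrt n$. With $\ell=\log(e+K^2/t)$,
\[
\frac{\min\{t,K\}}{\psi(t)}=\max\Bigl\{1,\ \min\bigl\{\sqrt{t/\ell},\ K/\sqrt{t\ell}\bigr\}\Bigr\}.
\]
Both $t/\ell$ and $t\ell$ increase with $t$, so this expression is largest at $t=K$. It has order $\sqrt{K/\log K}$ whenever $t\asymp K$. It diverges if and only if $t/\ell\to\infty$ and $K^2/(t\ell)\to\infty$. These two conditions are equivalent to $t/\log K\to\infty$ and $K^2/t\to\infty$, respectively. Adding $1$ to the numerator and the denominator can only decrease the expression, and it does not change the order when $t\ge c$. \qed

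\section{Analysis of PCA and Hull-PCA}

Let $\rho=d/n$ and $t=\beta^2d/K$. We use the following consequence of \cite[Corollary 3.12 and Remark 3.13]{BvH}. If the entries of $\Omega$ are at most $b\rho$, then
\begin{equation}\label{norm}
\PP\bigl(\|A-\Omega\|\ge C(\sqrt d+\sqrt x)\bigr)\le ne^{-x},\qquad x>0 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:pca}}

We may assume $K\le n$. Let $E=A-\Omega$ and $D=\hat\Omega^{\rm PCA}-\Omega$. Let $U\in\R^{n\times K}$ have orthonormal columns whose span contains the range of $\Omega$. Since $UU'A$ has rank at most $K$,
\[
\|E-D\|_F^2\le\|A-UU'A\|_F^2=\|E\|_F^2-\|U'E\|_F^2 .
\]
As $D$ has rank at most $2K$, it follows that
\[
\|D\|_F^2+\|U'E\|_F^2\le2\,\tr(ED)\le2\sqrt{2K}\,\|E\|\,\|D\|_F .
\]
By \eqref{norm}, $\E\|E\|^2\le Cd$. This gives $\E\|D\|_F^2\le CKd$.

For the lower bound, $\E W^2$ is diagonal with entries at least $c_0d$. So $\E\|U'E\|_F^2\ge\E\|U'W\|_F^2\ge c_0Kd$. By Cauchy--Schwarz, $(c_0Kd)^2\le CKd\;\E\|D\|_F^2$. Multiplying the two bounds on $\E\|D\|_F^2$ by $n/d$ proves the claims. \qed

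\subsection{Proof of Theorem~\ref{thm:alg}}

We take $C_1\ge96b^3$ and sufficiently large. The assumptions give
\begin{equation}\label{regime}
t\ge C_1K\log n,\qquad n\ge d\ge C_1K^2\log n .
\end{equation}
So Assumption 1 holds. The models in Theorem~\ref{thm:main}(c) have at least $n/(3K)\ge\max\{\sqrt K,40\log n\}$ pure nodes per community, which proves the lower bound. For the upper bound, it is enough to bound the loss on $S\times S$ in one round. Here $R$ and $S$ are the sets in the algorithm.

\medskip\noindent
\emph{Step 1: the embedding}. Let $X=\Theta\Pi$. Its rows have squared norm at most $\rho$, and $b^{-3}(d/K)I\preceq X'X\preceq b(d/K)I$. Put $\sigma_0^2=d/(6b^3K)$. Consider the event that
\begin{itemize}
\item $X_R'X_R\succeq\sigma_0^2I$;
\item each community has at least $1+\sqrt K/4$ pure nodes in $S$;
\item $\|A_{RR}-\Omega_{RR}\|\le C\sqrt d$.
\end{itemize}
The matrix Chernoff bound \cite{Tropp} says that a sum of independent positive semi-definite $K\times K$ matrices of norm at most $\rho$, with mean $\succeq\mu I$, fails to be $\succeq\mu I/2$ with probability at most $Ke^{-\mu/(8\rho)}$. So the first condition fails with probability at most $Ke^{-n/(24b^3K)}$. By Hoeffding's inequality, a community with $m$ pure nodes has fewer than $m/2$ of them in $S$ with probability at most $e^{-m/18}$. Together with \eqref{norm} and \eqref{regime}, this shows that the event fails with probability at most $C/n$.

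After truncation the loss is at most $b^2n^2$, so failure contributes at most $Cn$ to the risk. From now on we condition on the split and on $A_{RR}$, and we assume that the event holds.

The matrix $\Omega_{RR}=X_RPX_R'$ has the same range as $X_R$. Its nonzero singular values are at least $\sigma_0^2\beta/b\ge c\sqrt{C_1d}$. By Weyl's inequality, $\|(I-\hat\Xi\hat\Xi')\Omega_{RR}\|\le2\|A_{RR}-\Omega_{RR}\|\le C\sqrt d$. For large $C_1$, every unit vector in the range of $X_R$ is therefore within $1/2$ of the span of $\hat\Xi$. So the smallest singular value of $\hat\Xi'X_R$ is at least $3\sigma_0/4$.

Since $\|\hat\Xi\|_F^2=K$, at most $n/(96b^3K)$ rows are set to zero. The corresponding rows of $X$ form a matrix of norm at most $\sigma_0/4$. Hence
\begin{equation}\label{F}
\text{all singular values of }F=\tilde\Xi'X_R\text{ are of order }\sqrt{d/K}.
\end{equation}

For $i\in S$, we have $y_i=z_i+\xi_i$, where $z_i=FPu_i$ and $\xi_i=\rho^{-1/2}\tilde\Xi'W_{Ri}$. The $\xi_i$ are independent and centered, with covariance $\preceq bI$. Each is a sum of independent vectors of norm at most $\sqrt{96b^3K^2/d}\le1/\sqrt{\log n}$. Bernstein's inequality, and Talagrand's inequality in the form of \cite{Bousquet}, give for fixed unit $v$ and $x>0$,
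\begin{align}
\PP\bigl(|v'\xi_i|\ge C(\sqrt x+x/\sqrt{\log n})\bigr)&\le2e^{-x},\label{tail1}\\
\PP\bigl(\|\xi_i\|\ge C(\sqrt K+\sqrt x+x/\sqrt{\log n})\bigr)&\le e^{-x}.\label{tail2}
\end{align}

\medskip\noindent
\emph{Step 2: the Hull step}. We show that for each $i\in S$,
\begin{equation}\label{hull}
\E\|\hat z_i-z_i\|^2\le C\psi(t).
\end{equation}
Let $n_k\ge\sqrt K/4$ be the number of pure nodes of community $k$ in $S\setminus\{i\}$. Give such a node $j$ the weight $w_j^*=\theta_i\pi_i(k)/(\theta_jn_k)$, and give all other nodes weight zero. Then $\sum_jw_j^*\le b$ and $\sum_jw_j^*z_j=z_i$. So $z_i^*=\sum_jw_j^*y_j$ is feasible, is independent of $\xi_i$, and satisfies
\[
\E\|z_i^*-z_i\|^2\le bK\sum_j(w_j^*)^2\le C\sqrt K .
\]

The inequality $\|y_i-\hat z_i\|\le\|y_i-z_i^*\|$ has two consequences. By the triangle inequality,
\begin{equation}\label{crude}
\E\|\hat z_i-z_i\|^2\le CK .
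\end{equation}
By expanding the squares and using $\E\,\xi_i'(z_i^*-z_i)=0$,
\begin{equation}\label{basic}
\E\|\hat z_i-z_i\|^2\le C\sqrt K+2\E\,\xi_i'(\hat z_i-z_i).
\end{equation}
If $t\ge K^2$, then \eqref{crude} proves \eqref{hull}. So let $t<K^2$. Then $\log n\le K$ by \eqref{regime}.

Write $\hat z_i=\sum_j\hat w_jy_j$, with $\hat w$ the feasible weight vector of least norm. Using \eqref{decomp},
\[
\hat z_i-z_i=\bar\xi+Faa'\Delta+FB\Delta,\qquad\bar\xi=\sum_j\hat w_j\xi_j,\qquad\Delta=\sum_j\hat w_ju_j-u_i ,
\]
and $\|\Delta\|_1\le b+1$. By \eqref{tail2}, $\E\|\bar\xi\|^2\le b^2\E\max_j\|\xi_j\|^2\le CK$. With \eqref{crude}, this gives $\E\|FP\Delta\|^2\le CK$. By \eqref{F}, the smallest singular value of $FP$ is at least $c\sqrt t$, and $\|FB\|\le C\sqrt t$. Therefore
\begin{equation}\label{local}
t\,\E\|\Delta\|^2\le CK,\qquad\E\|Faa'\Delta\|^2\le CK .
\end{equation}

We now bound the three parts of $\E\,\xi_i'(\hat z_i-z_i)$. First, condition on $\xi_i$ and apply \eqref{tail1} to the other noise vectors:
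\[
\E\,\xi_i'\bar\xi\le b\,\E\max_{j\ne i}|\xi_i'\xi_j|\le C\sqrt{\log n}\;\E\|\xi_i\|\le C\sqrt{K\log n}\le C\sqrt t .
\]
Second, $Faa'\Delta$ is a multiple of the fixed vector $Fa$. By Cauchy--Schwarz and \eqref{local}, $\E\,\xi_i'Faa'\Delta\le C\sqrt K\le C\sqrt t$.

Third, let $g=t^{-1/2}BF'\xi_i$ and $\ell=\log(e+K^2/t)\le C\log n$. Each coordinate $g_k$ has the form $v'\xi_i$ with $v$ fixed and $\|v\|\le C$. Apply \eqref{tail1} at the level $\ell+x$. For a suitable $\lambda=C\sqrt\ell$, we get $\PP(|g_k|\ge\lambda+C(\sqrt x+x))\le2e^{-\ell-x}$ for all $x>0$. Integrating gives $\E(|g_k|-\lambda)_+^2\le Ce^{-\ell}\le Ct/K^2$. Now
\[
\xi_i'FB\Delta=\sqrt t\,g'\Delta\le\sqrt t\,\lambda\|\Delta\|_1+\Bigl(\sum_k(|g_k|-\lambda)_+^2\Bigr)^{1/2}\sqrt t\,\|\Delta\| .
\]
By Cauchy--Schwarz and \eqref{local}, its expectation is at most $C\sqrt{t\ell}+C\sqrt{t/K}\sqrt K\le C\sqrt{t\ell}$.

Substituting the three bounds in \eqref{basic} gives $\E\|\hat z_i-z_i\|^2\le C\sqrt{t\ell}$. Since $t\ge K$, we have $\psi(t)=\min\{\sqrt{t\ell},K\}$. Together with \eqref{crude}, this proves \eqref{hull}.

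\medskip\noindent
\emph{Step 3: the Refit step}. Let $Z=\rho^{-1/2}X_SPF'$ be the matrix with rows $z_i'$. Then $\Omega_{SS}=\sqrt\rho\,Z(F')^{-1}X_S'$, and $\|(F')^{-1}X_S'\|\le C$ by \eqref{F}. Since $(I-H)\hat Z=0$,
\[
\|\Omega_{SS}-H\Omega_{SS}H\|_F\le2\|(I-H)\Omega_{SS}\|_F\le C\sqrt\rho\,\|\hat Z-Z\|_F .
\]
The projector $H$ has rank at most $K$ and is independent of $A_{SS}$. For fixed unit vectors $v$ and $\tilde v$, the variance of $v'W_{SS}\tilde v$ is at most $2b\rho$. Hence $\E\|HW_{SS}H\|_F^2\le2b\rho K^2$. Also $\|H\diag(\Omega_{SS})H\|_F^2\le Kb^2\rho^2$.

Truncation does not increase the error. As $A_{SS}=\Omega_{SS}-\diag(\Omega_{SS})+W_{SS}$, the expected loss on $S\times S$ is at most
\[
C\,\E\|\hat Z-Z\|_F^2+CK^2\le Cn\psi(t)+CK^2\le Cn\psi(t),
\]
where we used \eqref{hull}, $K^2\le n$ and $\psi(t)\ge1$. Summing over the three rounds completes the proof. \qed

\end{document}
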